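\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\sc Definition}
\newenvironment{remark}{\par\noindent{\bf Remark.}}{\par}

\newcommand{\K}{{\cal K}}
\newcommand{\Kmax}{{\cal K}_{\rm max}}
\newcommand{\PSL}{{\rm PSL}}
\newcommand{\PGL}{{\rm PGL}}
\newcommand{\AGL}{{\rm AGL}}
\newcommand{\GL}{{\rm GL}}
\newcommand{\PGamL}{{\rm P\Gamma L}}
\newcommand{\AGamL}{{\rm A\Gamma L}}

\begin{document}

\title{The Number of Maximal Keys and the Slack in the Upper Bound on Key Appearance Equivocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a substitution cipher with a memoryless source and equiprobable keys that form a group $\K$ of permutations of $N$ letters. Borissov and Lee placed its key appearance equivocation at length $L$ between $\log(2)R^L$ and $\log(|\K|)|\Kmax|R^L$. Here $\Kmax$ consists of the non-identity keys with inclusion-maximal fixed sets, and $R$ is the largest probability of such a set. We prove that $|\Kmax|<5000\cdot 84^{N/9}$ for every group. For each $N\ge 18$ we construct a group with more than $2\cdot 84^{\lfloor N/9\rfloor}$ maximal keys. We deduce that the worst-case factor by which the Borissov--Lee upper bound exceeds the true equivocation, over all groups, sources and lengths, is $\Theta(84^{N/9}N\log N)$. The upper estimates depend on the classification of finite simple groups through known results on primitive groups.
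\end{abstract}

\begin{IEEEkeywords}
key appearance equivocation, maximal keys, permutation groups, minimal codewords.
\end{IEEEkeywords}

\section{Introduction}

The measurement of secrecy by equivocation goes back to Shannon \cite{Sha}. For simple substitution ciphers, Blom \cite{Bl} estimated the equivocation of the key given the cryptogram. Dunham \cite{Du} treated the case in which the message is known as well, which is called the key appearance equivocation. Borissov and Lee \cite{BL} extended Dunham's estimate to an arbitrary key group $\K$ on $N$ letters by introducing maximal keys. Their two bounds differ by the factor $\log_2(|\K|)|\Kmax|$. This factor is at most polynomial in $N$ in all four of their examples, but they do not estimate it in general.

The closest earlier work concerns codes. A binary linear code of length $N/2$ acts on $N/2$ pairs of letters, and its maximal keys are its minimal codewords. Ashikhmin and Barg \cite{AB} counted minimal codewords in random codes, where there are exponentially many. Their largest possible number was studied by Alahmadi et al.\ \cite{Al} and by dela Cruz and Kurz \cite{CK}. Such a code gives fewer than $2^{N/2}$ maximal keys. Kempe, Pyber and Shalev \cite{KPS} regarded permutation groups as non-commutative codes and bounded the number of elements of each support size when the minimal degree is large. For the maximal keys of an arbitrary group, the only earlier estimate known to us is $N\binom{N}{\lfloor N/2\rfloor}$, which follows from Sperner's theorem and Lemma~\ref{free} below.

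We show that the exact base of growth is $84^{1/9}=1.636\ldots$, and we find the maximum up to a constant factor. As in the theorem of Moon and Moser on maximal cliques \cite{MM}, the example consists of many copies of one small object. Here that object is the projective line over the field with eight elements.

Section II contains the construction and the matching upper bound. In Section III we apply them to the equivocation and determine, up to a constant factor, how much the upper bound of \cite{BL} can lose. Section IV concludes the paper.

\section{Lower and Upper Bounds for the Number of Maximal Keys}

A memoryless source emits letters of an alphabet ${\cal M}$ of size $N$, and $P(E)$ denotes the probability of a set $E$ of letters. The key is uniform on a nontrivial group $\K$ of permutations of ${\cal M}$. It is independent of the message and is applied letter by letter. We write $H_L=H(\K\,|\,{\bf M}^L{\bf C}^L)$ for the entropy of the key given $L\ge1$ letters of the message and of the cryptogram.

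Let $G$ be any permutation group on a finite set $\Omega$. We write $F(g)$ for the fixed set of $g$, $G_{(E)}$ for the pointwise stabilizer of $E$, and $G'$ for the commutator subgroup. Restrictions to an invariant set $A$ are denoted by $g^A$ and $G^A$. A permutation of a subset is also regarded as a permutation of $\Omega$ which fixes the other points.

\begin{definition}
Let $T(G)$ be the set of those $g\in G$ for which no $h\in G\setminus\{e\}$ satisfies $F(h)\supsetneq F(g)$. The non-identity elements of $T(G)$ are the maximal keys of \cite{BL}. Their fixed sets are called maximal fixed sets.
\end{definition}

Thus $\Kmax=T(\K)\setminus\{e\}$. Put $R=\max_{g\in\Kmax}P(F(g))$, and let $p_L(E)$ be the probability that the set of letters occurring in ${\bf M}^L$ is exactly $E$. The main theorem of \cite{BL} and the first step of its proof state that
\begin{equation}\label{BLbound}
\log(2)R^L\le H_L\le \log(|\K|)\,|\Kmax|\,R^L,
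\end{equation}
\begin{equation}\label{BLformula}
H_L=\sum_{E\subseteq{\cal M}}p_L(E)\log|\K_{(E)}|.
\end{equation}

Throughout we use the constants
\[
\gamma=84^{1/9},\qquad \beta=1.63,\qquad \tau=\gamma/\beta>1.003,\qquad b_m=\beta^m-1,\qquad C=5000.
\]
For $m=2,\ldots,12$ the integer parts of $b_m$ are $1$, $3$, $6$, $10$, $17$, $29$, $48$, $80$, $131$, $214$, $350$. We have $\binom m2\le b_m$ for all $m\ge2$.

\begin{lemma}\label{free}
At most $|\Omega\setminus F|$ maximal keys have a given fixed set $F$.
\end{lemma}
\begin{IEEEproof}
If $F$ is a maximal fixed set, no non-identity element of $G_{(F)}$ fixes a point outside $F$. Hence $G_{(F)}$ acts freely on the nonempty set $\Omega\setminus F$.
\end{IEEEproof}

\subsection{The construction}

The group $\PGamL_2(8)$ acts on the nine points of the projective line over $\mathbb F_8$. Its commutator subgroup $\PSL_2(8)$ is simple, sharply $3$-transitive and of index $3$. The stabilizer of two points in $\PSL_2(8)$ is generated by a $7$-cycle. The stabilizer of three points in $\PGamL_2(8)$ is conjugate to the group generated by $\sigma:x\mapsto x^2$. It therefore has one element in each coset of $\PSL_2(8)$, and its two non-identity elements fix no fourth point.

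\begin{definition}
A set $Q\subseteq\Omega$ is special for $G$ if some subgroup of $G$ acts as $\PSL_2(8)$ on nine points of $Q$ and fixes all other points of $\Omega$. We put $\phi_G(Q)=1$ if $Q$ is special, and $\phi_G(Q)=1-\beta^{-|Q|}$ otherwise.
\end{definition}

Every $g\in T(G)$ has a fixed point in every special set. Otherwise a $7$-cycle inside that set would have a strictly larger fixed set than $g$.

Let $N\ge18$ and $n=\lfloor N/9\rfloor$. Arrange $9n$ letters in $n$ disjoint copies of the projective line, and leave the remaining letters fixed. Let $\K_N$ be generated by $\PSL_2(8)^n$, by the map acting as $\sigma$ on all lines at once, and by the group $S_n$ permuting the copies. This group is transitive when $9$ divides $N$.

\begin{lemma}\label{example}
The group $\K_N$ has exactly $2\cdot84^n+216n$ maximal keys and $84^n+36n$ maximal fixed sets.
\end{lemma}
\begin{IEEEproof}
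Each line is special, so a maximal key $g$ has a fixed point on it and preserves it. Hence $g=(g_1,\ldots,g_n)$, where all $g_i$ lie in one coset $\PSL_2(8)\sigma^j$, $j\in\{0,1,2\}$.

Suppose some $g_i$ fixes at most two points. Then $F(g)$ is contained in the fixed set of a $7$-cycle on that line. Equality must hold, so $j=0$ because $n\ge2$, and $g$ is such a $7$-cycle. There are $6\binom92n=216n$ of these, with $36n$ fixed sets.

Otherwise $j\ne0$, and every $g_i$ fixes exactly three points. The value of $j$ and the $n$ triples can be chosen freely and determine $g$. This gives $2\binom93^n=2\cdot84^n$ keys, with $84^n$ fixed sets.

All the listed keys are maximal. Indeed, a key with a strictly larger fixed set fixes at least three points of every line and at least four points of some line. The latter forces $j=0$, and then the former forces the identity.
\end{IEEEproof}

\subsection{Groups with primitive orbits}

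The upper bound will be proved by an induction which ends with groups that are primitive on every orbit. We treat these groups first.

\begin{definition}
The following primitive groups are called exceptional:
\begin{itemize}
\item $S_m$ for $m\ge3$ and $A_m$ for $m\ge5$, on $m$ points;
\item $\PSL_2(5)$ and $\PGL_2(5)$ on $6$ points, $\AGL_3(2)$ on $8$ points, and $\PGamL_2(8)$ on $9$ points;
\item $M_{11}$ on $11$ or $12$ points, and $M_{12}$, $M_{23}$, $M_{24}$ on $12$, $23$, $24$ points respectively.
\end{itemize}
\end{definition}

\begin{lemma}\label{primitive}
Let $G$ be primitive of degree $m\ge2$ and not exceptional. Then the number $f$ of distinct nonempty sets $F(g)$, $g\in G$, is at most $b_m$.
\end{lemma}
\begin{IEEEproof}
Clearly $f\le|G|$. First let $m\ge64$. By Mar\'oti's theorem \cite[Theorem 1.1]{Ma}, a primitive group other than a $4$-transitive Mathieu group satisfies one of the following:
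\begin{itemize}
\item[(i)] $|G|<m^{1+\lfloor\log_2m\rfloor}$;
\item[(ii)] $A_k^r\le G\le S_k\wr S_r$, acting on $r$-tuples of $j$-subsets of a $k$-set, so that $m=\binom kj^r$.
\end{itemize}
In case (i) we use $m^{1+\log_2m}<b_m$, which holds for $m\ge64$. In case (ii) we may take $j\le k/2$. We have $k\ge3$ by primitivity, and $(j,r)\ne(1,1)$ since $G$ is not exceptional. If $r=1$ then $m\ge\binom k2\ge k^2/4$. If $r\ge2$ then $m\ge k^23^{r-2}\ge k^2r^2/4$. So $|G|\le(kr)!\le s!$, where $s=\lfloor2\sqrt m\rfloor\ge16$. Induction from $s=16$ gives $s!<0.6\,\beta^{s^2/4}$, which is less than $b_m$.

For $m\le4$ the groups are $S_2$, $A_3$, $A_4$, with $f=1,1,5$. For $5\le m\le63$ we use the published lists of primitive groups \cite[Appendix B]{DM}, \cite{RD}. They show that a non-exceptional group with $|G|>b_m$ is a subgroup of one of the groups in the following table.
\[
\begin{array}{r|l|r|r||r|l|r|r}
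m&\text{group}&f\le&b_m>&m&\text{group}&f\le&b_m>\\ \hline
5&\AGL_1(5)&6&10&13&\PSL_3(3)&222&572\\
7&\AGL_1(7)&8&29&14&\PGL_2(13)&106&933\\
7&\PSL_3(2)&15&29&15&\PSL_4(2)&66&1522\\
8&\AGamL_1(8),\ \PGL_2(7)&37&48&16&\AGL_4(2)&307&2482\\
9&\AGL_2(3)&22&80&17&\PGamL_2(16)&902&4046\\
9&\PGL_2(8)&46&80&21&\PGamL_3(4)&11785&28570\\
10&\PGamL_2(9)&86&131&22&M_{22}.2&9868&46571\\
11&\PSL_2(11)&122&214&28&{\rm Sp}_6(2)&728312&873000\\
12&\PGL_2(11)&79&350&31&\PSL_5(2)&373&10^6\\
&&&&32&\AGL_5(2)&2451&10^6
\end{array}
\]
The bounds on $f$ include the whole set and are obtained as follows. Data on conjugacy classes are taken from \cite{At}.
\begin{itemize}
\item In $\AGL_d(p)$ and $\PSL_d(2)$ the fixed sets are affine and projective subspaces respectively, and we count all of these.
\item In $\AGamL_1(8)$ and $\PGL_2(q)$ a non-identity element fixes at most two points, so $f\le1+m+\binom m2$.
\item In $\PGamL_2(q)$ an element fixing three points is conjugate to a field automorphism. To the preceding count we add $30$ sublines for $q=9$, and $680+68$ sublines for $q=16$.
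\item In $\PSL_2(11)$ the only non-identity elements fixing more than two points are the $55$ involutions.
\item In $\PSL_3(3)$ a fixed set comes from at most two eigenspaces, so $f\le13+78+13+117+1$.
\item In $\PGamL_3(4)$ a proper fixed set containing a quadrangle is one of the $360$ Baer subplanes. A set without a quadrangle lies in the union of a line and a point. So $f\le1+360+21\cdot2^5\cdot17$.
\item The group $M_{22}.2$ is the stabilizer of a pair in $M_{24}$. A non-identity element of $M_{24}$ with more than four fixed points either has one of the $759$ octads as its fixed set, or has order $3$ and six fixed points. An element of the second kind in $M_{22}.2$ fixes only four of the $22$ points. So $f\le1+759+\sum_{i=1}^4\binom{22}i$.
\item The group ${\rm Sp}_6(2)$ has order $1451520$ and contains $5103$ involutions. Since $F(g)=F(g^{-1})$, we get $f\le(1451520+5104)/2$.
\end{itemize}
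In every case $f\le b_m$.
\end{IEEEproof}

In the rest of this subsection $G$ has orbits $B_1,\ldots,B_n$ of sizes $m_i\ge2$, and every $G_i=G^{B_i}$ is primitive. We put
\begin{equation}\label{weights}
w_i=\gamma^{m_i}\phi_G(B_i)\ge\tau^{m_i}b_{m_i}\ge b_{m_i}.
\end{equation}

\begin{definition}
Let $D$ be a nonempty union of orbits. A trace on $D$ is a set $F(g)\cap D$, $g\in G$, which meets every orbit in $D$. We call $D$ reducible if it has at most $\prod_{B_i\subseteq D}b_{m_i}$ traces.
\end{definition}

\begin{lemma}\label{structure}
If no union of orbits is reducible, then every $G_i$ is exceptional and $G\ge G_1'\times\cdots\times G_n'$.
\end{lemma}
\begin{IEEEproof}
The first assertion follows from Lemma~\ref{primitive}. We fix $i$ and show that $G_i'\le G$.

{\it Case 1: $G_i$ is not solvable.} Then $G_i'$ is perfect. Either $G_i$ is almost simple with socle $G_i'$, or $G_i=\AGL_3(2)$. The only non-solvable proper quotient of an exceptional group is the quotient $\GL_3(2)$ of $\AGL_3(2)$, and it is not isomorphic to an exceptional group.

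For $j\ne i$ let $J_j$ be the normal subgroup of $G_i$ induced by $G_{(B_j)}$. We claim that $J_j\ge G_i'$. Suppose not, and put $D=B_i\cup B_j$. Note that $G_i/J_j$ is a quotient of $G_j$.

If $G_i$ is almost simple, then $J_j=1$, and so $g^{B_j}\mapsto g^{B_i}$ is an isomorphism. If the two actions are equivalent, $D$ has at most $2^{m_i}\le b_{m_i}^2$ traces. If they are inequivalent, there are four possibilities.
\begin{itemize}
\item $A_5$ or $S_5$ in degrees $5$ and $6$. The group order is at most $120<b_5b_6$.
\item $A_6$ or $S_6$ in the two actions of degree $6$. Only the cycle types $1^6$, $2^21^2$, $4\,1^2$ and $5\,1$ have fixed points in both actions. They account for at most $1+45+90+144=280<b_6^2$ elements.
\item $M_{11}$ in degrees $11$ and $12$. The order is $7920<b_{11}b_{12}$.
\item $M_{12}$ in the two actions of degree $12$. The order is $95040<b_{12}^2$.
\end{itemize}

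If $G_i=\AGL_3(2)$, then $J_j$ consists of translations. Hence $G_j=\AGL_3(2)$ too, and the linear parts of $g^{B_i}$ and $g^{B_j}$ have equal orders. Elements of $\GL_3(2)$ of orders $1,2,3,4,7$ have fixed spaces of dimensions $3,2,1,1,0$. The two halves of a trace therefore have equal size, and there are at most $1+14^2+28^2+8^2=1045<b_8^2$ traces.

In each case $D$ is reducible, a contradiction which proves the claim. We finish with the commutator argument familiar from Scott's lemma \cite{Sc}. The iterated commutator of the normal subgroups $G_{(B_j)}$, $j\ne i$, lies in each of them, so it is trivial outside $B_i$. On $B_i$ it induces at least $G_i'$, because $G_i'$ is perfect. (For $n=1$ there is nothing to prove.)

{\it Case 2: $G_i$ is $S_3$ or $S_4$.} Let $\chi(g)$ be the sign of $g^{B_i}$. Let $D$ be the union of all orbits on which $G$ acts as $S_3$ or $S_4$ with this same sign character. Suppose $D$ has $a$ orbits of size $3$ and $c$ orbits of size $4$. The quotient map $S_4\to S_3$ gives a homomorphism $G\to S_3^{a+c}$. Its image has order $2\cdot3^k$, where $1\le k\le a+c$.

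Elements with $\chi=-1$ have $3^k$ images. The image determines the action on the orbits of size $3$. An odd element of $S_4$ with a fixed point is a transposition, and each odd image comes from two transpositions. So these elements give at most $3^k2^c$ traces. Elements with $\chi=1$ give at most $5^c$ traces, since $A_3$ has one nonempty fixed set and $A_4$ has five.

Suppose $k<a+c$. Then there are at most $3^{a-1}6^c+5^c$ traces, which is at most $3^a6^c$ if $a\ge1$ or $c\ge3$. The only other possibility is $a=0$, $c=2$, $k=1$. In that case an even element giving a trace is the identity on both orbits or a $3$-cycle on both, so there are at most $12+1+16<6^2$ traces. Since $b_3>3$ and $b_4>6$, the set $D$ would be reducible. Hence $k=a+c$.

Let $M=G_{(\Omega\setminus D)}$. The group $G^D/M$ is a common quotient of $G^D$ and $G^{\Omega\setminus D}$. By the Jordan--H\"older theorem, each of its chief factors is $G$-isomorphic to a chief factor of some $G_j$ with $B_j\subseteq D$, and also to one of some $G_l$ with $B_l\not\subseteq D$. Suppose such a factor has order divisible by $3$. By the first description it has order $3$, and $G$ acts on it through $\chi$. But $S_3$ and $S_4$ are the only exceptional groups with a non-central chief factor of order $3$, and they act on it through the sign. Thus $B_l$ would have been included in $D$, a contradiction.

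It follows that $3^{a+c}$ divides $|M|$. So $M$ contains a Sylow $3$-subgroup of $S_3^a\times S_4^c$, and with it a $3$-cycle on $B_i$. The $G$-conjugates of this $3$-cycle generate $G_i'$.
\end{IEEEproof}

\begin{lemma}\label{terminal}
If every $G_i$ is exceptional and $G\ge G_1'\times\cdots\times G_n'$, then $|T(G)|\le CW$, where $W=w_1\cdots w_n$.
\end{lemma}
\begin{IEEEproof}
Every $w_i$ is at least $3$. First consider the maximal keys that move points of only one orbit $B_i$, and write $m=m_i$. If $m\le24$, Lemma~\ref{free} bounds their number by
\[
m2^m=\frac{m(2/\beta)^m}{1-\beta^{-m}}\,b_m\le24\cdot136\cdot1.31\,b_m<4300\,w_i.
\]
If $m>24$, then $G$ contains all $3$-cycles on $B_i$. These keys then move at most three points, and there are fewer than $m^3<w_i$ of them. Since $\sum w_i\le W$, all orbits together contribute at most $4300W$.

Now let $g=(g_1,\ldots,g_n)$ be a maximal key that moves points of at least two orbits. No non-identity element of $G_i'$ fixes $F(g)\cap B_i$ pointwise, since it would have a strictly larger fixed set than $g$. If $g_i\ne e$, it follows that $g_i\notin G_i'$, so $G_i$ is not perfect. Nor can $G_i$ be $\PGL_2(5)$: there $g_i$ fixes at most two points, while two-point stabilizers in $\PSL_2(5)$ are nontrivial. Two possibilities remain for $g_i\neq e$.
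\begin{itemize}
\item $G_i=S_{m_i}$ and $g_i$ is a transposition. There are $\binom{m_i}2\le w_i$ choices.
\item $G_i=\PGamL_2(8)$ and $g_i$ has order $3$ and three fixed points. There are $84$ choices in a given coset of $G_i'$. Here $B_i$ is special, so $w_i=84$.
\end{itemize}
They cannot both occur in $g$, since otherwise $g^2\ne e$ would have a strictly larger fixed set. So $g$ has order $p\in\{2,3\}$.

The Sylow $p$-subgroup of $G/\prod G_i'$ is a linear code $V_p$ over $\mathbb F_p$, whose coordinates are the indices $i$ with $|G_i:G_i'|=p$. Let $k$ be its dimension, and let $x$ be the image of $g$. Then $x_i\ne0$ exactly when $g_i\ne e$.

We claim that $x$ is a minimal codeword. A nonzero codeword with strictly smaller support would have coordinates $\lambda_ix_i$. The permutation with components $g_i^{\lambda_i}$ on the support of $x$, and trivial elsewhere, would then be a non-identity element of $G$ with a strictly larger fixed set than $g$.

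A minimal codeword has at least $k-1$ zero coordinates \cite{AB}, because the codewords vanishing at its zeros form a one-dimensional space. Hence each $x$ arises from at most $\prod_{x_i\ne0}w_i\le3^{1-k}W$ keys. The keys of order $p$ thus contribute at most $p^k3^{1-k}W\le3W$. Altogether $|T(G)|\le1+4300W+6W\le CW$.
\end{IEEEproof}

\subsection{Arbitrary groups}

The last lemma describes what happens when part of the alphabet is discarded.

\begin{lemma}\label{restriction}
Let $Y\le G$, and let $\Omega$ be the disjoint union of $Y$-invariant sets $A$ and $D$. Suppose $Y$ fixes a set $E\subseteq D$ pointwise. Let $X\subseteq T(G)\cap Y$ satisfy $F(g)\cap D=E$ for all $g\in X$. Then:
\begin{itemize}
\item[(a)] $X^A\subseteq T(Y^A)$ and $|X|\le|X^A|+|D|$;
\item[(b)] in any family of disjoint subsets of $A$, at most $|D|/6$ are special for $Y^A$ but not for $G$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
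(a) Let $g\in X$ and $h\in Y$ with $F(h)\cap A\supsetneq F(g)\cap A$. Since $h$ fixes $E$, we have $F(h)\supsetneq F(g)$, so $h=e$. Thus $g^A\in T(Y^A)$.

If distinct $g,g'\in X$ agree on $A$, then $g^{-1}g'\neq e$ fixes $A\cup E\supseteq F(g)$. This forces $F(g)=A\cup E$, that is, $g^A=e$. So only the identity can have several preimages in $X$. By Lemma~\ref{free} it has at most $\max(1,|D|)$ of them.

(b) Take $v$ such sets, with corresponding subgroups $Z_1,\ldots,Z_v\cong\PSL_2(8)$ of $Y^A$. Let $Z$ be the preimage of $Z_1\times\cdots\times Z_v$ in $Y$. Then $Z_{(D)}$ is a normal subgroup of $Z_1\times\cdots\times Z_v$, so it is the product of some of the factors. It contains no factor, because none of the sets is special for $G$. Hence $Z$ acts faithfully on $D$, and $7^v$ divides $|D|!$. This gives $v\le|D|/6$.
\end{IEEEproof}

\begin{theorem}\label{main}
Every permutation group $\K$ on $N$ letters satisfies
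\[
|\Kmax|<5000\cdot84^{N/9}.
\]
For every $N\ge18$ there is a group on $N$ letters, transitive if $9$ divides $N$, with
\[
|\Kmax|>2\cdot84^{\lfloor N/9\rfloor}.
\]
\end{theorem}

\begin{remark}
The constant $5000$ has not been optimized. The classification of finite simple groups enters only through the results cited in Lemma~\ref{primitive}.
\end{remark}

\begin{IEEEproof}
The second assertion follows from Lemma~\ref{example}. For the first we prove a stronger statement. Let ${\cal Q}$ be a family of disjoint $G$-invariant subsets of $\Omega$, each of size at least $2$. Let $t(G,{\cal Q})$ be the number of $g\in T(G)$ with a fixed point in every member of ${\cal Q}$. We claim that
\begin{equation}\label{strong}
t(G,{\cal Q})\le C\gamma^{|\Omega|}\prod_{Q\in{\cal Q}}\phi_G(Q).
\end{equation}
The theorem is the case ${\cal Q}=\emptyset$. We use induction on $|\Omega|+|G|$, the case $\Omega=\emptyset$ being trivial. Note that
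\begin{equation}\label{unit}
\gamma\,\phi_G(Q)\ge\gamma(1-\beta^{-2})>1\qquad\text{whenever }|Q|\ge2.
\end{equation}

{\it Step 1: a consequence of the induction hypothesis.} Let $Y,A,D,E,X$ be as in Lemma~\ref{restriction}, with $D\ne\emptyset$ or $Y\ne G$. Let ${\cal A}$ be a family of disjoint $Y$-invariant subsets of $A$ of size at least $2$, each of which meets $F(g)$ for all $g\in X$. We show that
\begin{equation}\label{step}
|X|\le C\,\tau^{|D|}\,V,\qquad\text{where }V=\gamma^{|A|}\prod_{B\in{\cal A}}\phi_G(B).
\end{equation}

Apply (\ref{strong}) to $Y^A$ and ${\cal A}$. By Lemma~\ref{restriction}(b), the inequality $\phi_{Y^A}(B)\le\phi_G(B)$ fails for at most $|D|/6$ sets $B$. Each of these has at least nine points, so the ratio of the two sides is at most $1+1/b_9<1.0021^6$. Also $V\ge1$ by (\ref{unit}). Lemma~\ref{restriction}(a) now gives
\[
|X|\le CV\cdot1.0021^{|D|}+|D|\le CV\bigl(1.0021\,(1+1/C)\bigr)^{|D|}\le CV\tau^{|D|}.
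\]

{\it Step 2: points fixed by $G$.} If $G$ fixes a point, delete that point from $\Omega$, and delete from ${\cal Q}$ the member containing it, if there is one. The left side of (\ref{strong}) does not decrease, and by (\ref{unit}) the right side does not increase. So the induction hypothesis gives (\ref{strong}). From now on all orbits have size at least $2$.

{\it Step 3: blocks.} Choose a nontrivial block system in each imprimitive orbit, and regard each primitive orbit as a single block. Let ${\cal B}$ be the resulting partition of $\Omega$. For ${\cal A}\subseteq{\cal B}$, let $X_{\cal A}$ consist of those $g\in T(G)$ whose fixed set meets exactly the blocks in ${\cal A}$. It suffices to prove
\begin{equation}\label{blocks}
|X_{\cal A}|\le C\gamma^{|\Omega|}\prod_{B\in{\cal A}}\phi_G(B)\prod_{B\in{\cal B}\setminus{\cal A}}\beta^{-|B|}.
\end{equation}

To see why, select each block $B$ independently with probability $\phi_G(B)$. The set $X_{\cal A}$ is empty unless ${\cal A}$ contains all special blocks. When it does, the two products in (\ref{blocks}) together equal the probability of selecting exactly ${\cal A}$. Each $Q\in{\cal Q}$ is a union of blocks. Summing (\ref{blocks}) therefore bounds $t(G,{\cal Q})$ by $C\gamma^{|\Omega|}$ times the probability that a block is selected in every $Q$.

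These events are independent for different $Q$. If $Q$ is not special, none of its blocks is special, and its event has probability $1-\beta^{-|Q|}=\phi_G(Q)$. If $Q$ is special, the probability is at most $1=\phi_G(Q)$. This gives (\ref{strong}).

To prove (\ref{blocks}), let $A$ be the union of the blocks in ${\cal A}$, let $D=\Omega\setminus A$, and let $Y$ be the subgroup preserving each block in ${\cal A}$. An element with a fixed point in a block preserves that block, so $X_{\cal A}\subseteq Y$. Since $\tau^{|D|}\gamma^{|A|}=\gamma^{|\Omega|}\beta^{-|D|}$, inequality (\ref{step}) with $E=\emptyset$ is exactly (\ref{blocks}). It applies unless $D=\emptyset$ and $Y=G$.

{\it Step 4: the remaining case.} Now ${\cal A}={\cal B}$, and the blocks are the orbits $B_1,\ldots,B_n$, all of them primitive. In the notation of (\ref{weights}) we must show that $|X_{\cal B}|\le Cw_1\cdots w_n$. If no union of orbits is reducible, this follows from Lemmas~\ref{structure} and~\ref{terminal}.

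Otherwise let $D$ be reducible, and split $X_{\cal B}$ according to the trace $E=F(g)\cap D$. Apply (\ref{step}) to each part, with $Y=G_{(E)}$ and with the orbits outside $D$ as the family. Summing over the traces and using (\ref{weights}), we obtain
\[
|X_{\cal B}|\le\Bigl(\prod_{B_i\subseteq D}b_{m_i}\Bigr)\,C\tau^{|D|}\prod_{B_i\not\subseteq D}w_i\le Cw_1\cdots w_n.
\]
This completes the induction.
\end{IEEEproof}

\section{Applications}

We give three applications. The first and the third use a direct consequence of (\ref{BLformula}). If all letters have positive probability and $R>0$, then
\begin{equation}\label{limit}
\lim_{L\to\infty}\frac{H_L}{R^L}=\sum_{F:\,P(F)=R}\log|\K_{(F)}|,
\end{equation}
where $F$ runs over the maximal fixed sets. Indeed, $p_L(E)/P(E)^L\to1$ for every nonempty $E$. Only subsets of maximal fixed sets contribute to (\ref{BLformula}), and those not appearing in (\ref{limit}) have $P(E)<R$.

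\medskip
1. {\it The slack in the upper bound.} Let $\Lambda(N)$ be the supremum of
\[
\frac{\log(|\K|)\,|\Kmax|\,R^L}{H_L}
\]
over all nontrivial key groups on $N$ letters, all memoryless sources with $R>0$, and all $L\ge1$. No improvement of the upper bound in (\ref{BLbound}) can gain a larger factor than this.

\begin{corollary}
For $N\ge18$ and $n=\lfloor N/9\rfloor$,
\[
2\cdot84^n\log_7(n!)\le\Lambda(N)\le5000\cdot84^{N/9}\log_2(N!).
\]
In particular, $\Lambda(N)=\Theta(84^{N/9}N\log N)$.
\end{corollary}
\begin{IEEEproof}
The right inequality follows from Theorem~\ref{main}, the left inequality in (\ref{BLbound}), and $|\K|\le N!$.

For the left inequality take $\K=\K_N$. Give all letters positive probabilities, so that seven letters of one line together are less probable than any single other letter. The complement of these seven letters is then the only maximal fixed set of probability $R$. Its pointwise stabilizer has order $7$, so $H_L/R^L\to\log7$ by (\ref{limit}). Finally $|\K_N|\ge n!$, and Lemma~\ref{example} gives the number of maximal keys.
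\end{IEEEproof}

\medskip
2. {\it The rate as a function of the source.} For a fixed group, $R$ is the maximum of the linear functions $P\mapsto P(F)$ over the maximal fixed sets $F$. None of these functions can be omitted. If $P$ is close to the uniform distribution on a nonempty maximal fixed set, that set is the unique maximizer. So the linear pieces of $R$ correspond exactly to the maximal fixed sets. By Lemma~\ref{example} and Theorem~\ref{main}, their largest possible number on $N$ letters is $\Theta(84^{N/9})$. For the simple substitution cipher it is $\binom N2$.

\medskip
3. {\it The slack in the lower bound.} By Theorem~\ref{main} and (\ref{BLbound}), $H_L$ exceeds $\log(2)R^L$ by a factor of at most $5000\cdot84^{N/9}\log_2(N!)$. Known codes show that some exponential factor is unavoidable. Let a binary linear code of length $N/2$ and minimum distance $d<N/2$ act on pairs of letters, and let the source be uniform. By (\ref{limit}), the ratio $H_L/(\log(2)R^L)$ tends to the number of codewords of weight $d$. Ashikhmin, Barg and Vl\u{a}du\c{t} \cite{ABV} constructed an infinite family of codes in which this number is exponential in the length. We do not determine the best base of the exponential for this side of (\ref{BLbound}).

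\section{Conclusions}

The largest number of maximal keys of a group on $N$ letters is $\Theta(84^{N/9})$. The non-abelian groups $\K_N$ reach this order and have exponentially more maximal keys than any binary code acting on pairs of letters. With a suitable source, the same groups are, up to a constant factor, the worst case for the upper bound of Borissov and Lee. We leave open whether the count in Lemma~\ref{example} is the exact maximum for all large $N$ divisible by $9$.

\end{document}
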